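# Conv-Basis without Non-Degeneracy: Faster Attention Inference to Any Order of Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Computing attention on $n$ tokens directly takes time quadratic in $n$, which limits the context length of language models. Liang, Liu, Shi, Song, Xu and Yin showed that if the masked logit matrix is $\epsilon$-close to a sum of $k$ sub-convolution matrices, then attention with hidden dimension $d$ can be approximated to error $O(\epsilon)$ in $O(knd\log n)$ time. Their theorem needs the sum to be non-degenerate, and its error bound cannot go below the noise level $\epsilon$. We improve the hypothesis, the error and the running time.

For $\epsilon\le 1/(300\sqrt d)$ we remove non-degeneracy. We obtain error $3\epsilon$ in time $\widetilde O(knd/\min\{k,d\}^{3-\omega}+\epsilon^2nd^\omega)$, where $\omega$ is a matrix multiplication exponent and $k$ is the optimal number of terms, which the algorithm is not told. When $d=n^{o(1)}$, the same algorithm reaches error $3\epsilon^g$ for any constant $g$ in time $kn^{1+o(1)}$. When $d=O(\log n)$, a deterministic algorithm tolerates any noise $\epsilon=o(\log n)$ and reaches error $1/\mathrm{poly}(n)$ in time $kn^{1+o(1)}$. Finally, widening the first noise range by a factor $O(\log^{3/2}n)$ would solve the light bulb problem in almost linear time.

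## 1 Introduction

Large language models are built on the transformer [VSP+17], whose attention layers compare each token with every earlier token. For queries, keys and values $Q,K,V\in\mathbb R^{n\times d}$, this takes $O(n^2d)$ operations. The logit matrix $QK^\top$ has rank at most $d$, but the causal mask and the exponential destroy that property. Fast algorithms therefore rely on other structure, such as small entries [AS23] or few heavy entries [HJK+24].

Liang, Liu, Shi, Song, Xu and Yin [LLS+24] use the observation that many attention heads are nearly constant along diagonals. They assume that the masked logits are entrywise $\epsilon$-close to a *$k$-$\mathsf{conv}$ matrix*, a sum of $k$ sub-convolution matrices. They recover the terms by binary search and apply them by the Fast Fourier Transform (FFT). The logits may be arbitrarily large.

Their main theorem has two restrictions. First, the $k$-$\mathsf{conv}$ matrix must be *non-degenerate*: each change of pattern must be a jump well above the noise, visible in the first $T$ diagonals, and those diagonals may never return to an earlier pattern. This excludes even a slow linear drift (Appendix A). Second, the noise is discarded, so it appears in the output error. This raises a question.

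<p align="center"><i>Is closeness to a sum of few convolutions enough, by itself, for fast and accurate attention?</i></p>

We show that it is, for a range of noise levels that is close to a natural barrier. Errors below are entrywise and relative to $\|V\|_\infty$.

**Theorem 1.1** (Main result, informal version of Theorem 4.5). *Let $Q,K,V\in\mathbb R^{n\times d}$ be arbitrary and let $\epsilon\le1/(300\sqrt d)$. Let $k$ be the least number such that the masked logits are $\epsilon$-close to a $k$-$\mathsf{conv}$ matrix. For any integer $g\ge1$, with $r=\binom{d+g}{g}$, a randomized algorithm computes attention to error $3\epsilon^g$ in time*
$$\widetilde O\Big(g^3\,\frac{knr}{\min\{k,r\}^{3-\omega}}+\epsilon^2nd^\omega\Big).$$

The second term is at most $nd^{\omega-1}$, the usual cost of forming $Q$ from the token embeddings. The first term dominates it when $k\ge d$ or $\epsilon\le d^{-(\omega-1)/2}$. Every $\omega>9/4$ is admissible [Ope26a]. For example, when $k\ge d^3$ we get error $3\epsilon^3$ in time $\widetilde O(knd^{0.9})$. The bound of [LLS+24] is about $4\epsilon$, in time $O(knd\log n)$.

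**Summary of contributions.**

- We remove non-degeneracy and obtain error of any order in $\epsilon$ (Theorem 4.5). The algorithm checks the accuracy of every row it outputs, and needs no structural promise about its input.
- Under exactly the hypotheses of [LLS+24], for every $\epsilon$, we save a factor $\min\{k,d\}^{3-\omega}$ in time, up to logarithms (Theorem 5.1).
- For $d=O(\log n)$, we obtain inverse polynomial error at every noise level $o(\log n)$, deterministically and without non-degeneracy (Corollary 5.3).
- We give evidence that the noise range of Theorem 4.5 is within a factor $O(\log^{3/2}n)$ of the best possible (Proposition 6.1).

**Comparison with earlier results.** Each row of the table assumes $\epsilon$-closeness to a $k$-$\mathsf{conv}$ matrix.

| Result | Further assumptions | Error | Time |
|---|---|---|---|
| [LLS+24, Theorem 4.4] | non-degenerate | $2(e^{2\epsilon}-1)\ge4\epsilon$ | $O(knd\log n)$ |
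| Theorem 5.1, $g=1$ | non-degenerate | $2(e^{2\epsilon}-1)$ | $\widetilde O(knd/\min\{k,d\}^{3-\omega})$ |
| Theorem 4.5, $g=1$ | $\epsilon\le\frac1{300\sqrt d}$ | $3\epsilon$ | $\widetilde O(knd/\min\{k,d\}^{3-\omega}+\epsilon^2nd^\omega)$ |
| Theorem 4.5, constant $g$ | $\epsilon\le\frac1{300\sqrt d}$, $d=n^{o(1)}$ | $3\epsilon^g$ | $kn^{1+o(1)}$ |
| Corollary 5.3 | $\epsilon=o(\log n)$, $d=O(\log n)$ | $1/\mathrm{poly}(n)$ | $kn^{1+o(1)}$ |

The almost linear time algorithm of Alman and Song [AS23], and its causal version [LLS+24, Theorem 6.5], take $d=O(\log n)$ and need all logits to be $o(\log n)$. That is the case of Corollary 5.3 in which the $\mathsf{conv}$ matrix is zero. Now consider logits that consist of a very large convolution part plus an unstructured part of size $\sqrt{\log n}$. The hypothesis of [AS23] fails and the error bound of [LLS+24] is vacuous. Corollary 5.3 still gives inverse polynomial error in almost linear time.

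## 2 Related Work

**Fast attention with guarantees.** Besides [AS23], WildCat [SM26] reaches high accuracy in near-linear time for queries and keys of small norm. The support basis method [ABYZ25] assumes sub-Gaussian entries, or else has an error bound exponential in the squared entry size. Large logits can be handled in subquadratic time when $d$ is constant [GHS+25]. None of these results uses convolution structure. The lower bounds in [AS23, HAP+26] assume the Strong Exponential Time Hypothesis. A refutation of that hypothesis has been announced [Ope26b], and we do not use it.

**Structured matrices and FFT.** Two of our ingredients are known. The cost in Lemma B.1 is a special case of the bound of Bostan, Jeannerod, Mouilleron and Schost for matrices of small displacement rank [BJMS17, Theorem 1]. We include a short proof that uses one matrix product per frequency, as in [MHL14]. The combination of the polynomial method with FFT is due to Alman and Song [AS25], who used it for RoPE attention with bounded entries. Lemma B.2 applies their idea to the residual, so the logits need no bound. Our main new work is in finding a good $\mathsf{conv}$ approximation and certifying it without reading most of the matrix.

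**Sketching and sampling.** Leverage scores have been used to control $\ell_\infty$ norms [WY22] and to find large attention scores [KBKW24]. Power sums are a standard way to detect large inner products [Val15, Che18]. Fitting a random sample and then treating the remaining violations is in the spirit of Clarkson [Cla95], and our analysis of that step is the Occam's razor argument [BEHW87].

## 3 Preliminary

Section 3.1 recalls attention and the result of [LLS+24]. Section 3.2 introduces the parameter that governs our running times.

**Notations.** Let $[n]=\{1,\dots,n\}$, where $n\ge2$, and let $(s,t]=\{s+1,\dots,t\}$. The vector $X_i$ is row $i$ of $X$, and $\|X\|_\infty=\max_{i,j}|X_{i,j}|$. The symbol $\circ$ is the entrywise product. Scalar functions, including polynomials, act on matrices entrywise. The notation $\widetilde O$ hides powers of $\log(nd)$. "With high probability" (w.h.p.) means with probability at least $1-n^{-C}$, for any desired constant $C$.

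As in [LLS+24], we count exact arithmetic operations and evaluations of $\exp$. Comparisons, square roots and random samples also have unit cost.

Fix $\omega\in(2,3]$ such that two $N\times N$ complex matrices can be multiplied in $O(N^\omega)$ operations. The choice $\omega=3$ is allowed. Define
$$\mathcal T(k,r):=\frac{knr}{\min\{k,r\}^{3-\omega}}.$$
This function is nondecreasing in both arguments. It satisfies $n\max\{k,r\}\le\mathcal T(k,r)\le knr$, and $\mathcal T(ak,br)\le ab\,\mathcal T(k,r)$ for $a,b\ge1$. Using square blocks of side $\min\{k,d\}$, any $k$ rows or $k$ columns of $QK^\top$ can be computed in time $O(\mathcal T(k,d))$.

### 3.1 Basic Definitions about Attention and $\mathsf{conv}$

**Definition 3.1** (Causal attention). Let $M_{i,j}=1$ for $i\ge j$ and $M_{i,j}=0$ otherwise. For $Q,K,V\in\mathbb R^{n\times d}$, put
$$H:=M\circ(QK^\top),\qquad A:=M\circ\exp(H),\qquad Y:=\mathrm{diag}(A\mathbf 1_n)^{-1}AV.$$

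**Definition 3.2** ($k$-$\mathsf{conv}$ matrix). For $b\in\mathbb R^n$ and $m\in[n]$, the sub-convolution matrix $\mathsf{conv}(b,m)\in\mathbb R^{n\times n}$ has $(i,j)$ entry $b_{i-j+1}$ if $i\ge j\ge n-m+1$, and $0$ otherwise. A *$k$-$\mathsf{conv}$ matrix* is a sum
$$G=\sum_{t=1}^k\mathsf{conv}(b_t,m_t),\qquad n\ge m_1>\dots>m_k\ge1.$$
Its *breakpoints* are the $k$ column indices $n-m_t+1$.

**Definition 3.3** (Non-degeneracy, [LLS+24, Definition 4.1]). Such a matrix $G$ is *$(T,\delta)$-non-degenerate* if $m_k\ge T$ and $\|\sum_{t=u}^v(b_t)_{1:T}\|_1\ge\delta$ for all $1\le u\le v\le k$.

The theorem that we improve is the following.

**Theorem 3.4** ([LLS+24, Theorem 4.4]). *Suppose that $\|H-G\|_\infty\le\epsilon\le\delta/(5T)$ for a $(T,\delta)$-non-degenerate $k$-$\mathsf{conv}$ matrix $G$. Given $k,T,\delta,\epsilon$, one can compute $\widetilde Y$ with $\|Y-\widetilde Y\|_\infty\le2(e^{2\epsilon}-1)\|V\|_\infty$ in time $O(knd\log n)$.*

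### 3.2 The Optimal Number of $\mathsf{conv}$ Terms

**Definition 3.5.** For $\epsilon\ge0$, let $k_\epsilon$ be the least $k\ge1$ such that $\|H-G\|_\infty\le\epsilon$ for some $k$-$\mathsf{conv}$ matrix $G$.

Every lower triangular matrix is an $n$-$\mathsf{conv}$ matrix, so $k_\epsilon\le n$ for every input. Under the hypothesis of Theorem 3.4 we have $k_\epsilon\le k$.

## 4 $\mathsf{conv}$ Approximation without Non-Degeneracy

Section 4.1 defines the approximations we use. Section 4.2 gives the algorithms, and Section 4.3 states their guarantee.

### 4.1 Key Concepts

We compare two columns after aligning their diagonal entries.

**Definition 4.1** (Column distance). For $0\le\ell\le n-j$, let $c_j(\ell):=H_{j+\ell,j}$. For $s\le j$, let
$$\rho(s,j):=\max_{0\le\ell\le n-j}|c_j(\ell)-c_s(\ell)|.$$

**Claim 4.2.**

- *Part 1. If $s\le j\le t$, then $\rho(s,t)\le\rho(s,j)+\rho(j,t)$.*
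- *Part 2. Let $G$ be a $k$-$\mathsf{conv}$ matrix with $\|H-G\|_\infty\le\epsilon$. If $\rho(s,j)>2\epsilon$, then $(s,j]$ contains a breakpoint of $G$.*

*Proof.* Each $\ell\le n-t$ occurs in all three maxima, so the triangle inequality gives Part 1. If $(s,j]$ contains no breakpoint, then $G_{j+\ell,j}=G_{s+\ell,s}$ for all $\ell\le n-j$. Hence $\rho(s,j)\le2\epsilon$, which proves Part 2. ∎

We approximate $H$ by copying a few of its own columns along the diagonals.

**Definition 4.3** (Anchors). An *anchor set* is a set $S\subseteq[n]$ containing $1$. Let $s(j)$ be the largest anchor that is at most $j$. The intervals on which $s(\cdot)$ is constant are the *segments* of $S$. Define the lower triangular matrices $H^S$ and $R^S$ by
$$H^S_{i,j}:=c_{s(j)}(i-j)\quad(i\ge j),\qquad R^S:=H-H^S.$$
We say that $S$ *fits* row $i$ if $|R^S_{i,j}|\le2\epsilon$ for all $j$.

These definitions give
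$$\max_i|R^S_{i,j}|=\rho(s(j),j).\tag{1}$$

**Definition 4.4** (Order-$g$ output and row certificate). For $g\ge1$, let $P_g(x):=\sum_{t=0}^{g-1}x^t/t!$, and put
$$A^{S,g}:=M\circ\exp(H^S)\circ P_g(R^S),\qquad Y^{S,g}:=\mathrm{diag}(A^{S,g}\mathbf 1_n)^{-1}A^{S,g}V.$$
Let $\pi^S_i$ be the distribution on $[i]$ with $\pi_i^S(j)$ proportional to $\exp(H^S_{i,j})$. The *certificate* of row $i$ is
$$\sigma_i^{S,g}:=\Big(\sum_{j\le i}\pi_i^S(j)\,(R^S_{i,j})^{2g}\Big)^{1/2}.$$

A small certificate alone does not imply a small error, because an entry with tiny weight under $\pi_i^S$ could have a huge residual. It does suffice once $\|R^S\|_\infty$ is bounded by a small constant (Lemma D.3). The algorithm therefore has two stages.

### 4.2 Algorithms and Their Properties

Let $L:=\lceil\log_2n\rceil+1$, and let $C_1$ be a sufficiently large integer constant.

> **Algorithm 1.** CertifiedForward$(Q,K,V,\epsilon,g)$
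>
> 1. Set $S_0\gets$ Coarse$(Q,K,\epsilon)$ and $U\gets[n]$.
> 2. For $\kappa=1,2,4,\dots$, run the following *round* $L$ times.
>    - Draw $C_1\kappa L^2$ independent uniform elements of $U$. Let $\Omega$ be the set of rows drawn.
>    - Set $S\gets$ Refine$(Q,K,\epsilon,S_0,\Omega)$.
>    - Compute $Y^{S,g}$ and estimates $\widehat\sigma_i$ of all $\sigma_i^{S,g}$ by Lemma B.3.
>    - *Accept* each $i\in U$ with $\widehat\sigma_i\le1.1(2\epsilon)^g$: set $\widetilde Y_i\gets Y^{S,g}_i$ and remove $i$ from $U$.
>    - If $U$ is empty, return $\widetilde Y$.

The first stage finds at most $k_\epsilon+1$ anchors that leave a residual of at most $0.05$. It uses the fact that, for a fixed shift $h$, the differences $H_{i,j}-H_{i-h,j-h}$ are inner products in dimension $2d$. Their column maxima can thus be estimated within a factor $O(\sqrt d)$. A few random shifts then reveal every large change, whether it is sudden or gradual.

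> **Algorithm 2.** Coarse$(Q,K,\epsilon)$
>
> 1. Set $\mu\gets\min\{(200\epsilon)^{-2},\,n+2d\}$, where $0^{-2}=\infty$.
> 2. For each $a=0,\dots,L-1$, draw $C_1L$ independent uniform shifts from $[2^a]$. Discard those that are at least $n$.
> 3. For each shift $h$ and each $j>h$, use Lemma B.4 to compute $z_{h,j}$ with $z_{h,j}\le\rho(j-h,j)\le2.5\sqrt\mu\,z_{h,j}$. Call $(j-h,j]$ a *witness* if $z_{h,j}>2\epsilon$.
> 4. Set $S_0\gets\{1\}$. Scan the witnesses by increasing right endpoint. Whenever a witness contains no element of $S_0$, add its right endpoint to $S_0$. Return $S_0$.

The second stage adds anchors until the sampled rows are fitted. The resulting set then fits at least half of the remaining rows.

> **Algorithm 3.** Refine$(Q,K,\epsilon,S_0,\Omega)$
>
> 1. Set $S\gets S_0$.
> 2. Call a segment $I$ of $S$ *violated* if $|R^S_{i,j}|>2\epsilon$ for some $i\in\Omega$ and $j\in I$.
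> 3. If no segment is violated, return $S$. Otherwise, bisect every violated segment with one new anchor and go to Step 2.

### 4.3 Main Theoretical Result

**Theorem 4.5** (Main result for inference). *Let $Q,K,V\in\mathbb R^{n\times d}$, let $0\le\epsilon\le1/(300\sqrt d)$, and let $g\ge1$ be an integer. Put $k=k_\epsilon$ and $r=\binom{d+g}g$. With high probability, Algorithm 1 runs in time*
$$\widetilde O\big(g^3\,\mathcal T(k,r)+\epsilon^2nd^\omega\big)$$
*and returns $\widetilde Y$ with*
$$\|Y-\widetilde Y\|_\infty\le\frac32\cdot\frac{(2\epsilon)^g}{g!}\,\|V\|_\infty\le3\epsilon^g\,\|V\|_\infty.$$

*Proof sketch.* Every anchor set used has residual at most $0.05$ (Lemma B.5), so every accepted row is accurate (Lemma D.3). Once $\kappa\ge k$, each round accepts at least half of the remaining rows (Lemma B.6). Each round uses $\widetilde O(k)$ anchors, so Lemma B.3 bounds its cost. The full proof is in Appendix B.3. ∎

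## 5 $\mathsf{conv}$ Approximation with Larger Noise

The results of this section do not require $\epsilon=O(1/\sqrt d)$. Their proofs are in Appendix C. The first covers every input to which Theorem 3.4 applies.

**Theorem 5.1** (Non-degenerate inputs). *Assume the hypothesis of Theorem 3.4. Let $g\ge1$ and $r=\binom{d+g}g$. Given $T$ and $\delta$, a randomized algorithm w.h.p. runs in time $\widetilde O(g^3\mathcal T(k,r))$ and returns $\widetilde Y$ with the following guarantees.*

- *If $g=1$, then $\|Y-\widetilde Y\|_\infty\le2(e^{2\epsilon}-1)\|V\|_\infty$.*
- *If $\gamma:=e^{2\epsilon}(2\epsilon)^g/g!<1$, then $\|Y-\widetilde Y\|_\infty\le2\gamma\|V\|_\infty$.*

For large $g$, neither non-degeneracy nor randomness is needed.

**Theorem 5.2** (Arbitrary noise). *Let $Q,K,V\in\mathbb R^{n\times d}$ and $\epsilon\ge0$. Let $g\ge2$ be even, and suppose that $\eta:=2n(15\epsilon/g)^g\le1$. Given $\epsilon$ and $g$, a deterministic algorithm computes $\widetilde Y$ with $\|Y-\widetilde Y\|_\infty\le\eta\|V\|_\infty$ in time $\widetilde O\big(g^3k_\epsilon n\binom{d+g}g\big)$.*

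**Corollary 5.3** (High accuracy). *Let $d=O(\log n)$ and $\epsilon=o(\log n)$, and fix $c>0$. One can deterministically compute $\widetilde Y$ with $\|Y-\widetilde Y\|_\infty\le n^{-c}\|V\|_\infty$ in time $k_\epsilon n^{1+o(1)}$.*

## 6 A Barrier near Noise $1/\sqrt d$

In the light bulb problem with correlation $1/2$ [Val88], we receive $x_1,\dots,x_{n+1}\in\{\pm1\}^d$. One planted pair has inner product at least $d/2$. Every other pair is distributed as two independent uniform vectors. The task is to find the planted pair. The algorithms we know of, including [Dub10, Val15], take time $n^{1+\Omega(1)}$.

**Proposition 6.1.** *Let $d\ge100\ln^3n$ and $\epsilon=10(\ln n)^{3/2}/\sqrt d$. Suppose that an algorithm w.h.p. approximates $Y$ to error $0.1\|V\|_\infty$ in time $t(n,d)$ on every input with $k_\epsilon\le2$. Then the light bulb problem can be solved with probability $1-o(1)$ in time $t(n,d)+O(nd)$.*

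The proof is in Appendix C.3. Take $d=\lceil\ln^4n\rceil$, so that $\epsilon=o(1)$. An extension of Theorem 4.5 to this noise level would then solve the light bulb problem in almost linear time, even if it lost a further factor $\mathrm{poly}(k,d)\,n^{o(1)}$ in time.

## 7 Conclusion

When the noise is at most a small multiple of $1/\sqrt d$, closeness to a sum of few sub-convolution matrices suffices for fast attention. In logarithmic dimension, noise $o(\log n)$ suffices. In both cases the structure can be found from $Q$ and $K$ without non-degeneracy, and the output error can be made far smaller than the noise.

## References

- [ABYZ25] M. Aliakbarpour, V. Braverman, J. Yin, H. Zhang. Support basis: Fast attention beyond bounded entries. arXiv:2510.01643.
- [AS23] J. Alman, Z. Song. Fast attention requires bounded entries. NeurIPS 2023.
- [AS25] J. Alman, Z. Song. Fast RoPE attention: Combining the polynomial method and fast Fourier transform. arXiv:2505.11892.
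- [BEHW87] A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Occam's razor. Information Processing Letters, 1987.
- [BJMS17] A. Bostan, C.-P. Jeannerod, C. Mouilleron, É. Schost. On matrices with displacement structure: Generalized operators and faster algorithms. arXiv:1703.03734.
- [Che18] L. Chen. On the hardness of approximate and exact (bichromatic) maximum inner product. arXiv:1802.02325.
- [Cla95] K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. JACM, 1995.
- [Dub10] M. Dubiner. Bucketing coding and information theory for the statistical high-dimensional nearest-neighbor problem. IEEE Transactions on Information Theory, 2010.
- [GHS+25] S. Gupta, B. Huang, B. Saha, Y. Xu, C. Ye. Subquadratic algorithms and hardness for attention with any temperature. Preprint, 2025.
- [HAP+26] L. Haverbeck, C. Amo Alonso, A. F. Posada-Moreno, S. Trimpe, M. Pavone. Efficiently approximating attention is hard. arXiv:2609.37261.
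- [HJK+24] I. Han, R. Jayaram, A. Karbasi, V. Mirrokni, D. Woodruff, A. Zandieh. HyperAttention: Long-context attention in near-linear time. ICLR 2024.
- [Ind06] P. Indyk. Stable distributions, pseudorandom generators, embeddings, and data stream computation. JACM, 2006.
- [JL84] W. Johnson, J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. Contemporary Mathematics, 1984.
- [KBKW24] R. Kannan, C. Bhattacharyya, P. Kacham, D. Woodruff. LevAttention: Time, space, and streaming efficient algorithm for heavy attentions. Preprint, 2024.
- [LLS+24] Y. Liang, H. Liu, Z. Shi, Z. Song, Z. Xu, J. Yin. Conv-Basis: A new paradigm for efficient attention inference and gradient computation in transformers. arXiv:2405.05219.
- [MHL14] M. Mathieu, M. Henaff, Y. LeCun. Fast training of convolutional networks through FFTs. ICLR 2014.
- [NN13] J. Nelson, H. L. Nguyễn. OSNAP: Faster numerical linear algebra algorithms via sparser subspace embeddings. FOCS 2013; arXiv:1211.1002.
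- [Ope26a] OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, October 2026.
- [Ope26b] OpenAI. The exponential time hypothesis is false. Preprint, October 2026.
- [SM26] T. Schröder, L. Mackey. WildCat: Near-linear attention in theory and practice. arXiv:2602.10056.
- [Val88] L. Valiant. Functionality in neural nets. COLT 1988.
- [Val15] G. Valiant. Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. JACM, 2015.
- [VSP+17] A. Vaswani et al. Attention is all you need. NeurIPS 2017.
- [WY22] D. Woodruff, T. Yasuda. High-dimensional geometric streaming in polynomial space. arXiv:2204.03790.

# Appendix

**Roadmap.** Appendix A gives an example and discusses limitations. Appendix B proves the main theorem. Appendix C proves the results of Sections 5 and 6. Appendix D contains the sketching facts and the error analysis.

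## A Further Discussion

**Slow drift.** Fix $k\in[n]$ and $\epsilon>0$, and put $\beta=2k\epsilon/n$. Let $H_{i,j}=f(i-j)+\beta j$ for $i\ge j$. For example, $f(\ell)=\Lambda\cos(\ell\vartheta)$ can be realized with $d=3$ for any $\Lambda$ and $\vartheta$. Split the columns into $k$ intervals of length at most $\lceil n/k\rceil$, and replace $\beta j$ by its midrange on each interval. This shows that $k_\epsilon\le k$.

Suppose that Theorem 3.4 applies to $H$ with some matrix $G'$ and noise $\epsilon'$. There are two cases.

- If $G'$ has a breakpoint $j\ge2$, comparing the first $T$ entries of $c_j$ and $c_{j-1}$ gives $T\beta\ge\delta-2T\epsilon'\ge3T\epsilon'$. Hence $\beta>2\epsilon'$. By Claim 4.2, all of $2,\dots,n$ are breakpoints.
- Otherwise, Claim 4.2 gives $2\epsilon'\ge\rho(1,n)=\beta(n-1)$, so $\epsilon'\ge k\epsilon/2$.

On this input, Theorem 3.4 therefore gives either quadratic time or an error bound of $\Omega(k\epsilon)$.

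**Limitation.** Theorems 4.5 and 5.1 are randomized and carry more logarithmic factors than Theorem 3.4. The term $\epsilon^2nd^\omega$ in Theorem 4.5 can exceed $knd$ when $k<d^{\omega-2}$. All bounds assume exact arithmetic. As in [LLS+24], an FFT applied to exponentials of large logits may need high precision, and we do not analyze bit complexity. Proposition 6.1 is a reduction and gives no unconditional lower bound. We treat inference only and report no experiments.

## B Technical Details About $\mathsf{conv}$ Approximation

Section B.1 evaluates the approximations for a given anchor set. Section B.2 analyzes the choice of anchors. Section B.3 proves Theorem 4.5.

### B.1 Fast Products for a Given Anchor Set

Call a lower triangular matrix $E$ *$S$-piecewise* if $E_{i,j}=e_{s(j)}(i-j)$ for $i\ge j$. Such a matrix is given by the numbers $e_s(\ell)$, for $s\in S$ and $0\le\ell\le n-s$.

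**Lemma B.1** (Compare [BJMS17, Theorem 1]). *If $E$ is $S$-piecewise and $X\in\mathbb R^{n\times w}$, then $EX$ and $E^\top X$ can be computed deterministically in time $\widetilde O(\mathcal T(|S|,w))$.*

*Proof.* **Correctness.** Let $a=|S|$ and $b=\lceil n/a\rceil$. Extend each $e_s$ by zero to all integers, so that $E_{i,j}=e_{s(j)}(i-j)$ for all $i,j$. Cut the rows into at most $a$ intervals of length at most $b$. Cut the segments into at most $2a$ intervals in total, also of length at most $b$.

Each resulting block $E_{uv}$ is Toeplitz. It is therefore the upper left corner of a circulant matrix $C_{uv}$ of order $N$, where $N$ is the power of two in $[2b,4b)$. With $F$ the discrete Fourier matrix, $C_{uv}=F^{-1}\Lambda_{uv}F$, where the diagonal matrix $\Lambda_{uv}$ is obtained by one FFT.

Let $X_v$ consist of the rows of $X$ indexed by column interval $v$, padded with zeros to $N$ rows. Block $u$ of $EX$ consists of the top rows of
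$$F^{-1}\sum_v\Lambda_{uv}FX_v.$$
At each of the $N$ frequencies, the sums for all $u$ form one product of a matrix of size at most $a\times2a$ with a matrix of size at most $2a\times w$. For $E^\top X$, use the circulant matrices $C_{uv}^\top$ and exchange the roles of $u$ and $v$.

**Running time.** We have $N=O(n/a)$. The $O(a^2+aw)$ FFTs cost $O(n(a+w)\log n)$. The matrix products cost $O(Na^2w/\min\{a,w\}^{3-\omega})=O(\mathcal T(a,w))$. ∎

**Lemma B.2.** *Let $P$ be a polynomial of degree at most $p$, let $\theta\in\mathbb R$, and put $E=M\circ\exp(\theta H^S)\circ P(R^S)$. For $X\in\mathbb R^{n\times w}$, both $EX$ and $E^\top X$ can be computed deterministically in time*
$$\widetilde O\Big((p+1)^2\,\mathcal T\big(|S|,\;d+w\tbinom{d+p}p\big)\Big).$$

*Proof.* **Correctness.** For $i\ge j$, Taylor's formula for $P$ at the point $-H^S_{i,j}$ gives
$$P(R^S_{i,j})=\sum_{t=0}^p\langle Q_i,K_j\rangle^t\,\frac{P^{(t)}(-H^S_{i,j})}{t!}.$$
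Each matrix $E_t:=M\circ\exp(\theta H^S)\circ P^{(t)}(-H^S)/t!$ is $S$-piecewise. For a multi-index $\alpha\in\mathbb Z_{\ge0}^d$, let $Q^\alpha\in\mathbb R^n$ have entries $\prod_lQ_{i,l}^{\alpha_l}$, and define $K^\alpha$ likewise. The multinomial theorem gives
$$E=\sum_{t=0}^p\sum_{|\alpha|=t}\binom t\alpha\,\mathrm{diag}(Q^\alpha)\,E_t\,\mathrm{diag}(K^\alpha).$$
For each $t$, place the matrices $\mathrm{diag}(K^\alpha)X$ with $|\alpha|=t$ side by side, and multiply by $E_t$ with one call to Lemma B.1. Then rescale the rows and add the results. The transpose is handled in the same way.

**Running time.** The anchor columns of $H$ cost $O(\mathcal T(|S|,d))$. The numbers that describe all the $E_t$ cost $O((p+1)^2n|S|)$. There are $\binom{d+p}p$ multi-indices. Each monomial value and each multinomial coefficient is obtained from one of lower degree in $O(1)$ operations. Finally, we make $p+1$ calls to Lemma B.1, each with at most $w\binom{d+p}p$ columns. ∎

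**Lemma B.3.** *Let $r=\binom{d+g}g$. In time $\widetilde O(g^3\mathcal T(|S|,r))$ we can compute the following.*

- *Part 1. The matrix $Y^{S,g}$, deterministically, provided that the row sums of $A^{S,g}$ are nonzero.*
- *Part 2. Numbers $\widehat\sigma_i$ that w.h.p. satisfy $0.9\,\sigma_i^{S,g}\le\widehat\sigma_i\le1.1\,\sigma_i^{S,g}$ for all $i$.*

*Proof.* **Proof of Part 1.** Apply Lemma B.2 with $\theta=1$, $P=P_g$ and $X=[V,\mathbf 1_n]$. The time bound follows from $d\le r$ and
$$(d+1)\binom{d+g-1}{g-1}=\frac{(d+1)g}{d+g}\,r\le gr.$$

**Proof of Part 2.** Let $E$ be the matrix of Lemma B.2 for $\theta=1/2$ and $P(x)=x^g$. Then
$$\sigma_i^{S,g}=\|E_i\|_2\Big/\Big(\sum_{j\le i}\exp(H^S_{i,j})\Big)^{1/2}.$$
Lemma B.2 with $\theta=1$, $P=1$ and $X=\mathbf 1_n$ gives all the denominators. To estimate the numerators, compute $E\Gamma$ for a fresh Gaussian matrix $\Gamma$ with $O(\log n)$ columns, and apply Fact D.1 to each row. ∎

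### B.2 Lemmas on Finding the Anchors

In this subsection $k=k_\epsilon$. We fix a $k$-$\mathsf{conv}$ matrix within distance $\epsilon$ of $H$, and "breakpoint" refers to that matrix.

**Lemma B.4** (Masked column maxima). *Let $x_1,\dots,x_n,y_1,\dots,y_n\in\mathbb R^{D}$ and $\mu\ge D$. With high probability, in time $\widetilde O(nD+\lfloor n/\mu\rfloor D^\omega)$ we can compute $z_1,\dots,z_n$ such that*
$$z_j\le\max_{i\ge j}|\langle x_i,y_j\rangle|\le2.5\sqrt\mu\,z_j\qquad\text{for all }j.$$

*Proof.* **Correctness.** For a nonempty set $J\subseteq[n]$, put
$$\mathrm{rms}_J(y):=\Big(\frac1{|J|}\sum_{i\in J}\langle x_i,y\rangle^2\Big)^{1/2}.$$
For each dyadic interval $I\subseteq[n]$ we build a family $\mathcal F(I)$ of subsets of $I$. Start with $J=I$, and repeat the following while $J$ is nonempty.

1. Add $J$ to $\mathcal F(I)$. If $|J|\le4\mu$, stop.
2. Compute estimates $\widetilde\tau_i$ of the leverage scores of $(x_i)_{i\in J}$ by Fact D.2.
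3. Replace $J$ by $\{i\in J:\widetilde\tau_i>4D/|J|\}$.

The estimates sum to at most $2D$, so Step 3 keeps fewer than half of the indices. Hence $\mathcal F(I)$ has $O(\log n)$ members, of total size at most $2|I|$.

If Step 3 drops $i$ from $J$, then for every $y$,
$$\langle x_i,y\rangle^2\le\widetilde\tau_i\,|J|\,\mathrm{rms}_J(y)^2\le4\mu\,\mathrm{rms}_J(y)^2,$$
where the first step is Fact D.2 and the second uses $\widetilde\tau_i\le4D/|J|$ and $D\le\mu$. If $i$ is never dropped, it lies in a final set $J$ with $|J|\le4\mu$, and the same bound is immediate. Therefore, for every $y$,
$$\max_{J\in\mathcal F(I)}\mathrm{rms}_J(y)\le\max_{i\in I}|\langle x_i,y\rangle|\le2\sqrt\mu\max_{J\in\mathcal F(I)}\mathrm{rms}_J(y).\tag{2}$$

For each set $J$, let $X_J$ have rows $(x_i)_{i\in J}$, and store a Gaussian sketch $\Gamma^\top X_J$ with $O(\log n)$ rows. By Fact D.1 and a union bound, the sketches give all the values $\mathrm{rms}_J(y_j)$ within a factor in $[0.9,1.1]$.

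Split $\{j,\dots,n\}$ into $O(\log n)$ dyadic intervals. Take the largest estimate of $\mathrm{rms}_J(y_j)$ over their families, and let $z_j$ be this estimate divided by $1.1$. The claim follows from (2), because $2\cdot1.1/0.9<2.5$.

**Running time.** All the sets together have size $O(n\log n)$. At most $\lfloor n/\mu\rfloor$ dyadic intervals are longer than $4\mu$. Only these call Fact D.2, and each calls it $O(\log n)$ times. The sketches take time $\widetilde O(nD)$ to build, and each $z_j$ takes time $\widetilde O(D)$. ∎

**Lemma B.5** (Coarse anchors). *Let $\epsilon\le1/(300\sqrt d)$. With high probability, Algorithm 2 runs in time $\widetilde O(nd+\epsilon^2nd^\omega)$ and its output satisfies the following.*

- *Part 1. $|S_0|\le k+1$.*
- *Part 2. $\|R^S\|_\infty\le0.05$ for every anchor set $S\supseteq S_0$.*

*Proof.* Fix a shift $h$. For $i>h$, put $x_i=(Q_i,-Q_{i-h})$ and $y_i=(K_i,K_{i-h})$. For $i\le h$, set both vectors to zero. For $j>h$ we have
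$$\rho(j-h,j)=\max_{i\ge j}|H_{i,j}-H_{i-h,j-h}|=\max_{i\ge j}|\langle x_i,y_j\rangle|.$$
The bound on $\epsilon$ gives $\mu\ge2d$, so Lemma B.4 with $D=2d$ implements Step 3. We work on the event that all these calls succeed.

**Proof of Part 1.** Every witness satisfies $\rho(j-h,j)>2\epsilon$, so it contains a breakpoint by Claim 4.2. Consider a witness that causes an insertion in Step 4. It does not contain the previously inserted point, and its right endpoint is at least that point. It therefore lies entirely to the right of that point. The witnesses that cause insertions are thus disjoint, and there are at most $k$ of them.

**Proof of Part 2.** Fix $s<t$ with $\rho(s,t)>0.05$, and let $\Delta=t-s$. Call $h\in[\Delta]$ *good* if $\rho(j-h,j)>0.025$ for some interval $(j-h,j]\subseteq(s,t]$.

The shift $\Delta$ is good. For $1\le h<\Delta$, Claim 4.2 gives
$$0.05<\rho(s,s+h)+\rho(s+h,t),$$
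so $h$ or $\Delta-h$ is good. Hence at least $\Delta/2$ shifts are good.

Choose $a$ with $\Delta\le2^a<2\Delta$. A uniform element of $[2^a]$ is good with probability at least $1/4$. Step 2 therefore draws a good shift, except with probability $(3/4)^{C_1L}$. For that shift and the corresponding $j$,
$$z_{h,j}\ge\frac{\rho(j-h,j)}{2.5\sqrt\mu}>\frac1{100\sqrt\mu}\ge2\epsilon,$$
where the steps use Lemma B.4, goodness, and $\mu\le(200\epsilon)^{-2}$, in this order. So $(s,t]$ contains a witness, and hence an element of $S_0$.

Take a union bound over the fewer than $n^2$ pairs $s<t$. With high probability, any two columns in a common segment of $S_0$ have distance at most $0.05$. If $S\supseteq S_0$, then each segment of $S$ lies inside a segment of $S_0$, and (1) gives the claim.

**Running time.** There are $O(\log^2n)$ calls to Lemma B.4, and $\lfloor n/\mu\rfloor\le200^2\epsilon^2n$. Step 4 sorts and scans $\widetilde O(n)$ intervals. ∎

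**Lemma B.6** (Refinement). *Suppose that $|S_0|\le k+1$. In a round of Algorithm 1 with parameter $\kappa$, the following hold.*

- *Part 1. Algorithm 3 takes time $\widetilde O(\mathcal T(k+\kappa,d))$. It returns a set $S\supseteq S_0$ with $|S|\le kL+1$ that fits every row in $\Omega$.*
- *Part 2. If $\kappa\ge k$, then w.h.p. $S$ fits at least half of the rows in $U$.*

*Proof.* **Proof of Part 1.** Whether a segment is violated depends only on that segment and on $\Omega$. So after the first pass, every violated segment is a half of a segment bisected in the previous pass. A single column is never violated. Hence at most $\lceil\log_2n\rceil=L-1$ passes add anchors.

By (1) and Claim 4.2, each violated segment contains a breakpoint, so a pass adds at most $k$ anchors. This gives $|S|\le k+1+k(L-1)=kL+1$. The stopping rule says that $S$ fits every row in $\Omega$.

A pass computes the anchor columns and the sampled rows of $H$, and then makes $O(n|\Omega|)$ comparisons. This takes time $O(\mathcal T(|S|+|\Omega|,d))$, and $|\Omega|\le C_1\kappa L^2$.

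**Proof of Part 2.** Condition on everything before the round, so that $U$ is fixed. There are at most $n^{kL}\le2^{kL^2}$ anchor sets of size at most $kL+1$. If one of them fits fewer than half of the rows in $U$, it fits all the sampled rows with probability at most $2^{-C_1\kappa L^2}$. By a union bound, some such set fits all of $\Omega$ with probability at most $2^{-(C_1-1)L^2}$. Outside this event, Part 1 gives the claim. ∎

### B.3 Proof of Main Theorem

*Proof of Theorem 4.5.* We work on the event that Lemma B.5 succeeds, and that Lemmas B.3 and B.6 succeed in every round executed among the first $L^2$. By a union bound, this event holds w.h.p. Every set $S$ that is used contains $S_0$, so $\|R^S\|_\infty\le0.05$. By Lemma D.3, $Y^{S,g}$ is well defined.

**Termination.** If $S$ fits row $i\in U$, then $\sigma^{S,g}_i\le(2\epsilon)^g$. Hence $\widehat\sigma_i\le1.1(2\epsilon)^g$ and the row is accepted.

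Let $\kappa^*$ be the least power of two with $\kappa^*\ge k$. By Lemma B.6, each round with $\kappa=\kappa^*$ removes at least half of $U$. Since $n/2^L<1$, the algorithm stops with $\kappa\le\kappa^*<2k$. It uses at most $L$ values of $\kappa$, and so at most $L^2$ rounds.

**Correctness.** Suppose that row $i$ is accepted with anchor set $S$. Then
$$\begin{aligned}
\|Y_i-\widetilde Y_i\|_\infty
&\le1.225\,\frac{\sigma_i^{S,g}}{g!}\,\|V\|_\infty\\
&\le1.225\cdot\frac{1.1}{0.9}\cdot\frac{(2\epsilon)^g}{g!}\,\|V\|_\infty\\
&\le\frac32\cdot\frac{(2\epsilon)^g}{g!}\,\|V\|_\infty,
\end{aligned}$$
where the first step is Part 1 of Lemma D.3, the second uses Lemma B.3 and the acceptance rule, and the third is arithmetic. The bound $3\epsilon^g\|V\|_\infty$ follows from $2^g/g!\le2$.

**Running time.** Algorithm 2 takes time $\widetilde O(nd+\epsilon^2nd^\omega)$. In every round, $\kappa<2k$ and $|S|\le kL+1$. Since $d\le r$, Lemmas B.6 and B.3 bound the cost of a round by $\widetilde O(g^3\mathcal T(k,r))$. Summing over at most $L^2$ rounds, and using $nd\le\mathcal T(k,r)$, gives the stated time. ∎

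## C Proofs for Larger Noise

### C.1 Non-Degenerate Inputs

*Proof of Theorem 5.1.* If $\delta=0$, then $\epsilon=0$, and Theorem 4.5 computes $Y$ exactly within the stated time. Assume from now on that $\delta>0$.

**Correctness.** Since $m_k\ge T$, every breakpoint is at most $n-T+1$. For $2\le j\le n-T+1$, define
$$y_j:=\big(c_j(\ell)-c_{j-1}(\ell)\big)_{\ell=0}^{T-1}\in\mathbb R^T.$$
The corresponding vector for $G$ is $(b_t)_{1:T}$ if $j=n-m_t+1$, and it is zero if $j$ is not a breakpoint. It differs from $y_j$ by at most $2T\epsilon\le0.4\delta$ in $\ell_1$ norm. Thus $\|y_j\|_1\ge0.6\delta$ at breakpoints, and $\|y_j\|_1\le0.4\delta$ elsewhere.

Estimate all these norms with the Cauchy sketch of Fact D.1. Let $S$ consist of $1$ and every $j$ whose estimate exceeds $\delta/2$. Since $1.1\cdot0.4<0.5<0.9\cdot0.6$, w.h.p. $S$ consists exactly of $1$ and the breakpoints. By (1) and Claim 4.2, $\|R^S\|_\infty\le2\epsilon$. Return $Y^{S,g}$. Parts 2 and 3 of Lemma D.3 give the error bounds.

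**Running time.** For a sketch vector $\xi=(\xi_0,\dots,\xi_{T-1})$, we have $\langle\xi,y_j\rangle=\psi_j-\psi_{j-1}$, where
$$\psi_j:=\Big\langle K_j,\ \sum_{\ell=0}^{T-1}\xi_\ell\,Q_{j+\ell}\Big\rangle.$$
The inner sums for all $j$ are given by $d$ convolutions, which cost $O(nd\log n)$. We use $O(\log n)$ sketch vectors, so $S$ is found in time $\widetilde O(nd)$. Lemma B.3 with $|S|\le k+1$ bounds the rest. ∎

### C.2 Deterministic High Accuracy

*Proof of Theorem 5.2.* **Correctness.** We choose anchors from left to right, starting with $s=1$. Given the latest anchor $s$, compute the column sums
$$\nu_j:=\sum_i\big(R^{\{1,s\}}_{i,j}\big)^g.$$
This is the transposed product in Lemma B.2, with $\theta=0$, $P(x)=x^g$ and $X=\mathbf 1_n$. Since $g$ is even, (1) gives
$$\rho(s,j)^g\le\nu_j\le n\,\rho(s,j)^g\qquad\text{for }j\ge s.\tag{3}$$
The next anchor is the least $j>s$ with $\nu_j>n(2\epsilon)^g$. Stop if there is none, and call the final set $S$.

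By the upper bound in (3), consecutive anchors $s<j$ satisfy $\rho(s,j)>2\epsilon$. The intervals $(s,j]$ are disjoint, so Claim 4.2 gives $|S|\le k_\epsilon+1$. By (1) and the lower bound in (3),
$$\|R^S\|_\infty\le B:=2\epsilon n^{1/g}.$$
The assumption $\eta\le1$ gives $15\epsilon n^{1/g}\le g$, and hence $B\le g$. Therefore
$$\frac{e^BB^g}{g!}\le\Big(\frac{e^2B}g\Big)^g=n\Big(\frac{2e^2\epsilon}g\Big)^g\le\frac\eta2,$$
where the first step uses $B\le g$ and $g!\ge(g/e)^g$, and the last uses $2e^2<15$. By Part 2 of Lemma D.3, $\widetilde Y=Y^{S,g}$ has error at most $\eta\|V\|_\infty$.

**Running time.** Let $r=\binom{d+g}g$. The search makes at most $k_\epsilon+1$ calls to Lemma B.2, each of cost $\widetilde O(g^2nr)$. By Lemma B.3, computing $Y^{S,g}$ costs $\widetilde O(g^3k_\epsilon nr)$. ∎

*Proof of Corollary 5.3.* Let $\lambda=\ln n/(1+\epsilon)$, which tends to infinity. Take
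$$g=2\Big\lceil\frac{(c+2)\ln n}{\ln\lambda}\Big\rceil=o(\log n).$$
For large $n$, we have $15\epsilon/g\le15\ln\lambda/\lambda\le\lambda^{-1/2}$. Hence
$$\eta\le2n\lambda^{-g/2}\le2n^{-c-1}\le n^{-c}.$$
Since $d=O(\log n)$ and $g=o(\log n)$, we also have $\ln\binom{d+g}g\le g\ln\big(e(1+d/g)\big)=o(\log n)$. Now apply Theorem 5.2. ∎

### C.3 The Light Bulb Reduction

*Proof of Proposition 6.1.* Let $u<v$ be the planted pair. By Hoeffding's inequality and a union bound, with probability at least $1-2/n$ every other pair has inner product at most $\sqrt{6d\ln n}=o(d)$ in absolute value. Assume that this holds. For $i\in[n]$, set
$$Q_i=\frac{4\ln n}d\,x_{i+1},\qquad K_i=V_i=x_i.$$
Then $H_{v-1,u}\ge2\ln n$. Every other entry of $H$ has absolute value at most $4\sqrt6(\ln n)^{3/2}/\sqrt d\le\epsilon\le1$.

Let $G$ agree with $H$ in column $u$ and be zero elsewhere. For a suitable $b$, we have $G=\mathsf{conv}(b,n-u+1)+\mathsf{conv}(-b,n-u)$, where the second term is omitted if $u=n$. Hence $k_\epsilon\le2$.

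Row $v-1$ puts attention weight at least $1-e/n$ on column $u$, so $\langle Y_{v-1},x_v\rangle\ge(1/2-o(1))d$. For every other row $i$, the number $\langle Y_i,x_{i+1}\rangle$ is a weighted average of inner products of pairs that are not planted, so it is $o(d)$.

An entrywise error of $0.1$ changes each of these numbers by at most $0.1d$. For large $n$, the index that maximizes $\langle\widetilde Y_i,x_{i+1}\rangle$ is therefore $v-1$. Comparing $x_v$ with all other vectors then finds $u$. These steps take time $O(nd)$. ∎

## D Supporting Lemmas and Technical Results

### D.1 Tools for Sketching

**Fact D.1** (Norm sketches [JL84, Ind06]). *Fix $x\in\mathbb R^N$. For a suitable $w=O(\log n)$, each of the following holds w.h.p.*

- *If $\Gamma\in\mathbb R^{N\times w}$ has independent $\mathcal N(0,1/w)$ entries, then $0.9\|x\|_2\le\|\Gamma^\top x\|_2\le1.1\|x\|_2$.*
- *If $\xi^{(1)},\dots,\xi^{(w)}\in\mathbb R^N$ have independent standard Cauchy entries, then the median of the numbers $|\langle\xi^{(t)},x\rangle|$ lies between $0.9\|x\|_1$ and $1.1\|x\|_1$.*

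**Fact D.2** (Leverage scores; algorithm from [NN13]). *Let $X\in\mathbb R^{N\times D}$ with $N\le n$, and let $\tau_i=X_i^\top(X^\top X)^+X_i$. Then $\sum_i\tau_i\le D$, and $\langle X_i,y\rangle^2\le\tau_i\|Xy\|_2^2$ for every $y$. In time $\widetilde O(ND+D^\omega)$, where $\widetilde O$ hides powers of $\log(nD)$, one can compute numbers that w.h.p. satisfy $\tau_i\le\widetilde\tau_i\le2\tau_i$ for all $i$.*

This form follows from the relative-error algorithm of [NN13] by taking coordinatewise medians of $O(\log n)$ runs and rescaling.

### D.2 Tools for Error Analysis

**Lemma D.3.** *Suppose that $\|R^S\|_\infty\le B$. In each case below, $A^{S,g}$ has positive row sums and the bound holds for every row $i$.*

- *Part 1. If $B=0.05$, then $\|Y_i-Y_i^{S,g}\|_\infty\le1.225\,(\sigma_i^{S,g}/g!)\,\|V\|_\infty$.*
- *Part 2. If $\gamma:=e^BB^g/g!<1$, then $\|Y_i-Y_i^{S,g}\|_\infty\le2\gamma\|V\|_\infty$.*
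- *Part 3. If $g=1$, then $\|Y_i-Y_i^{S,g}\|_\infty\le2(e^B-1)\|V\|_\infty$.*

*Proof.* Draw $j$ from $\pi_i^S$. Put $x=R^S_{i,j}$, $u=e^x$, $\widehat u=P_g(x)$ and $z=u-\widehat u$. In each case we check below that $\widehat u>0$, which gives positive row sums. By Definitions 3.1 and 4.4,
$$Y_i=\frac{\mathbb E[uV_j]}{\mathbb Eu},\qquad Y_i^{S,g}=\frac{\mathbb E[\widehat uV_j]}{\mathbb E\widehat u}.$$
So the error in row $i$ is at most $\Phi\|V\|_\infty$, where
$$\Phi:=\mathbb E\Big|\frac u{\mathbb Eu}-\frac{\widehat u}{\mathbb E\widehat u}\Big|=\frac1{\mathbb Eu}\,\mathbb E\Big|z-\frac{\widehat u}{\mathbb E\widehat u}\,\mathbb Ez\Big|.\tag{4}$$
Taylor's theorem gives
$$|z|\le e^{\max\{x,0\}}\,|x|^g/g!.\tag{5}$$

**Proof of Part 1.** We have $|\widehat u-1|\le e^B-1$. Hence $\widehat u\ge2-e^B>0$ and
$$\Big|1-\frac{\widehat u}{\mathbb E\widehat u}\Big|\le\frac{2(e^B-1)}{2-e^B}.$$
It follows that
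$$\begin{aligned}
\Phi&\le e^B\Big(\mathbb E|z-\mathbb Ez|+\frac{2(e^B-1)}{2-e^B}\,|\mathbb Ez|\Big)\\
&\le\frac{e^{2B}}{2-e^B}\,(\mathbb Ez^2)^{1/2}\\
&\le\frac{e^{3B}}{2-e^B}\cdot\frac{\sigma_i^{S,g}}{g!}.
\end{aligned}$$
The first step uses (4), the triangle inequality and $\mathbb Eu\ge e^{-B}$. The second bounds both $\mathbb E|z-\mathbb Ez|$ and $|\mathbb Ez|$ by $(\mathbb Ez^2)^{1/2}$. The third uses (5). At $B=0.05$ we have $e^{3B}/(2-e^B)<1.225$.

**Proof of Part 2.** By (5), $|z|\le\gamma u$, so $\widehat u>0$. Then (4) gives $\Phi\le2\,\mathbb E|z|/\mathbb Eu\le2\gamma$.

**Proof of Part 3.** Here $\widehat u=1$, and $|z|=|1-e^{-x}|\,u\le(e^B-1)u$. As in Part 2, $\Phi\le2\,\mathbb E|z|/\mathbb Eu\le2(e^B-1)$. ∎
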